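\documentclass[a4paper]{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\primal}{\mathit{primal}}
\newcommand{\poly}{\mathit{poly}}
\newcommand{\lab}{\mathit{lab}}
\newcommand{\trim}{\mathit{trim}}
\newcommand{\ex}{\mathit{ex}}
\newcommand{\grow}{\mathit{grow}}
\newcommand{\lin}{\mathrm{in}}
\newcommand{\lout}{\mathrm{out}}
\newcommand{\ol}{\overline}

\title{Verifying Preferred Extensions via Bipartite Cores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In argumentation frameworks with collective attacks (SETAFs), a preferred extension can be verified in time $O(2^k\cdot\poly)$ if all strongly connected components have at most $k$ arguments. We weaken the hypothesis of this theorem and improve its running time. It suffices that a given number $k$ bounds the size of the \emph{cores}, the strongly connected bipartite subgraphs of the primal graph, and the time drops to $O(2^{k-c\sqrt k}\cdot\poly)$ for every fixed $c$. Verification remains polynomial for cores of any size if each core has at most a fixed number of disjoint cycles. In that case all preferred extensions can also be listed with polynomial delay, using exponential space. Finally, we show under standard complexity assumptions that the base $2$ is optimal, that the degree of the polynomial must grow with the number of disjoint cycles, and that cores of bounded treewidth do not give tractability.
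\end{abstract}

\section{Introduction}

An argumentation framework (AF) in the sense of \citet{Dung95} is a directed graph whose vertices are arguments and whose arcs are attacks. \citet{NP06} allow several arguments to attack jointly, which leads to frameworks with collective attacks (SETAFs). In both models the preferred extensions are the maximal sets of arguments that are free of conflicts and defend themselves. Maximality makes them hard to recognize: verifying a preferred extension is coNP-complete \citep{DT96,DGW18}.

One way around this hardness is to decompose the framework. \citet{DKUW22} proved that preferred semantics of SETAFs can be evaluated along the strongly connected components (SCCs) of the primal graph. Their main algorithmic result (Theorem~7.2 in the arXiv version) is that verification takes time $O(2^k\cdot\poly(|SF|))$ if every SCC has at most $k$ arguments. The journal version \citep{DKUW24} also admits large SCCs from tractable graph classes, such as even-cycle-free or bipartite ones. A second line of work treats frameworks that become acyclic or even-cycle-free after the deletion of a few arguments, a so-called backdoor \citep{DOS12,DKW25}. Neither approach helps with a large non-bipartite SCC that contains many disjoint even cycles.

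In this paper we use a finer decomposition. An argument is accepted because certain attackers are rejected, and it is rejected because certain attackers are accepted. The dependencies that matter to an extension thus form a bipartite graph, and circular reasoning is confined to strongly connected bipartite subgraphs. We call these subgraphs \emph{cores}. This view refines two known facts about AFs: minimal non-empty admissible sets lie within one SCC \citep{Thimm22}, and several preferred extensions require an even cycle \citep{DB01}. The difficulty is algorithmic. Unlike SCCs, cores may overlap, and which of them are relevant depends on the extension we are searching for.

Our main contribution is a strengthening of the verification theorem in both its hypothesis and its running time. All our algorithms are deterministic. They take a bound on the cores as part of the input and do not check it. The size of the largest SCC is always a valid bound. In detail, we obtain the following.
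\begin{itemize}
\item After the preliminaries in Section~\ref{sec:background}, we show that every admissible set can be assembled core by core (Section~\ref{sec:cores}).
\item If the cores inside non-bipartite SCCs have at most $k$ arguments, we verify preferred extensions in time $O(2^{k-c\sqrt k}\cdot\poly(|SF|))$ for every fixed $c$, with a polynomial depending on $c$ (Section~\ref{sec:small}). This covers any mixture of small, even-cycle-free and bipartite SCCs. Already $k=2$ allows non-bipartite SCCs of unbounded size, treewidth and backdoor size.
\item If each of these cores has at most a fixed number of disjoint cycles, verification is polynomial. If the bound holds for all cores, we can enumerate the preferred extensions with polynomial delay and exponential space (Section~\ref{sec:incremental}).
\item We prove three lower bounds (Section~\ref{sec:lower}). The base $2$ is optimal under the Strong Exponential Time Hypothesis. Verification is coNP-hard for cores of bounded treewidth, and it is co-W[P]-hard when parameterized by the number of disjoint even cycles.
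\end{itemize}

\section{Background}\label{sec:background}

A SETAF is a pair $SF=(A,R)$ of a finite set $A$ of arguments and a set $R$ of attacks $(T,h)$, with a non-empty \emph{tail} $T\subseteq A$ and a \emph{head} $h\in A$. It is an AF if all tails are singletons, and we then omit the braces. We write $n=|A|$, $m=|R|$, and $|SF|$ for the input size. For $E\subseteq A$ let $E^+=\{h\mid (T,h)\in R,\ T\subseteq E\}$.

\begin{definition}
A set $E\subseteq A$ is \emph{conflict-free} if $E\cap E^+=\emptyset$. A conflict-free set $E$ is \emph{admissible} if $T\cap E^+\neq\emptyset$ for all $(T,h)\in R$ with $h\in E$, and \emph{stable} if $E\cup E^+=A$. The \emph{preferred} extensions are the $\subseteq$-maximal admissible sets.
\end{definition}

Stable sets are preferred. The digraph $\primal(SF)$ has vertex set $A$ and an arc $(t,h)$ whenever $(T,h)\in R$ and $t\in T$. The SCCs of $SF$ are those of $\primal(SF)$. Cycles are directed and simple, a loop is a cycle of length one, and ``disjoint'' means vertex-disjoint. A digraph is \emph{bipartite} if its vertices split into two (possibly empty) sides such that every arc joins the two sides. An SCC is bipartite if the subgraph it induces is. A \emph{feedback vertex set} is a set of vertices meeting all cycles.

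\begin{example}\label{ex:running}
Let $A=\{a,b,c,d,e\}$ and
\[R=\{(a,b),(b,c),(\{c,e\},a),(a,d),(d,a),(b,e),(e,b)\}.\]
This SETAF is a single non-bipartite SCC. Its preferred extensions are $\{c,d,e\}$ and $\{b,d\}$.
\end{example}

The \emph{reduct} $SF^E$ has the arguments $A'=A\setminus(E\cup E^+)$ and an attack $(T\setminus E,h)$ for each $(T,h)\in R$ with $h\in A'$ and $T\cap E^+=\emptyset$. Note that $\primal(SF^E)$ is a subgraph of $\primal(SF)$. Our algorithms rely on three results from the literature.

\begin{fact}[\citealp{DKUW22}]\label{fact:reduct}
A set $E$ is preferred in $SF$ iff $E$ is admissible and $SF^E$ has no non-empty admissible set.
\end{fact}

\begin{fact}[\citealp{NSS95}]\label{fact:universal}
Given $A$ and $k$, one can construct in time $2^{k+O(\log^2k)}\poly(n)$ a family $\mathcal U_k$ of subsets of $A$ with the following property: for all $Z\subseteq W\subseteq A$ with $|W|\le k$, some $U\in\mathcal U_k$ satisfies $U\cap W=Z$.
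\end{fact}

\begin{fact}[\citealp{RRST96}]\label{fact:packing}
There is a function $f$ such that every digraph with at most $\nu$ disjoint cycles has a feedback vertex set of size at most $f(\nu)$.
\end{fact}

One can take $f(1)=3$ \citep{McCuaig93}. A polynomial $f$ has been announced by \citet{CILNS26}, but our proofs do not depend on this.

\section{Cores}\label{sec:cores}

We begin with the subgraphs that will take over the role of the SCCs.

\begin{definition}[Core]
A \emph{core} of $SF$ is a strongly connected bipartite subgraph of $\primal(SF)$, not necessarily induced. A core is \emph{critical} if the SCC containing it is not bipartite.
\end{definition}

No core is larger than its SCC. Moreover, every arc of a core lies on an even cycle. Hence the cores of an even-cycle-free SCC are single vertices, and in Example~\ref{ex:running} the only larger cores are the $2$-cycles on $\{a,d\}$ and $\{b,e\}$. The gap between cores and SCCs can be arbitrarily large.

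\begin{example}
Let $D$ be a strongly connected AF with $s\ge 3$ arguments and no even cycle. We may take an odd cycle, but $D$ can also have arbitrarily large treewidth \citep[see][]{GKKW24}. Give every argument $v$ a new partner $v'$ and add the attacks $(v,v')$ and $(v',v)$. The result is one non-bipartite SCC of size $2s$, and $s$ deletions are needed to destroy its even cycles. Still, all its cores have at most two arguments.
\end{example}

To connect cores with the semantics we use labellings \citep[cf.][]{FB19}.

\begin{definition}
A \emph{labelling} $L$ is a set of labels $a^\lin$ and $a^\lout$, with at most one label for each $a\in A$. We define $\Phi(L)$ by
\begin{align*}
a^\lin\in\Phi(L)&\iff\text{every $(T,a)\in R$ has some $t\in T$ with $t^\lout\in L$},\\
a^\lout\in\Phi(L)&\iff\text{some $(T,a)\in R$ has $t^\lin\in L$ for all $t\in T$}.
\end{align*}
We call $L$ \emph{admissible} if $L\subseteq\Phi(L)$. The graph $G[L]$ consists of the labelled arguments and all arcs of $\primal(SF)$ with one end labelled $\lin$ and the other labelled $\lout$.
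\end{definition}

The operator $\Phi$ is monotone and maps labellings to labellings. The graph $G[L]$ is bipartite, and it records everything that justifies a label:
\begin{itemize}
\item[$(\ast)$] Let $L$ be admissible and let $a$ be labelled in $L$. If a labelling $L'$ agrees with $L$ on the in-neighbours of $a$ in $G[L]$, then the label of $a$ in $L$ belongs to $\Phi(L')$.
\end{itemize}

For an admissible set $E$, let $\lab(E)$ label $E$ with $\lin$ and $E^+$ with $\lout$. This labelling is admissible. Conversely, let $L$ be admissible, with $\lin$-arguments $I$ and $\lout$-arguments $O$. Every attack on $I$ has a tail meeting $O$, and $O\subseteq I^+$. So $I$ is admissible and $L\subseteq\lab(I)$. In particular, $I\neq\emptyset$ if $L\ne\emptyset$. As $\lab$ is monotone, it is a bijection between preferred extensions and maximal admissible labellings.

Let $\Psi$ be a monotone operator on labellings. Repeatedly replacing $L$ by $L\cap\Psi(L)$ leads in at most $n$ steps to the greatest $Q\subseteq L$ with $Q\subseteq\Psi(Q)$. We denote it by $\trim_\Psi(L)$. Thus $\trim(L)=\trim_\Phi(L)$ is the greatest admissible labelling inside $L$.

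The next lemma says that an admissible labelling can be built one core at a time.

\begin{lemma}\label{lem:decomp}
Let $P\subsetneq L$ be admissible labellings. There is a non-empty $K\subseteq L\setminus P$ such that $G[K]$ is a core and $P\cup K$ is admissible.
\end{lemma}
\begin{proof}
Take an SCC of $G[L\setminus P]$ that no arc of this graph enters, and let $K$ be the restriction of $L$ to it. Then $G[K]$ is a core. All in-neighbours in $G[L]$ of its vertices are labelled in $P\cup K$. So $K\subseteq\Phi(P\cup K)$ by $(\ast)$, and $P\subseteq\Phi(P\cup K)$ by monotonicity.
\end{proof}

\begin{example}
In Example~\ref{ex:running} let $L=\lab(\{c,d,e\})$. Both $a$ and $b$ are labelled $\lout$, so the arc $(a,b)$ is missing from $G[L]$. The lemma builds $L$ in the three steps $\{e^\lin,b^\lout\}$, $\{c^\lin\}$ and $\{d^\lin,a^\lout\}$.
\end{example}

For verification only the first step is needed. Bipartite SCCs can be handled directly, as \citet{Dunne07} does for bipartite AFs.

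\begin{proposition}\label{prop:reduce}
Given $SF$ and $E$, we can in polynomial time either decide whether $E$ is preferred, or establish that $E$ is admissible and that the following are equivalent:
\begin{enumerate}
\item $E$ is not preferred;
\item $SF^E$ has a non-empty admissible labelling;
\item $SF^E$ has a non-empty admissible labelling $K$ whose graph $G[K]$, taken in $SF^E$, is a critical core of $SF$.
\end{enumerate}
\end{proposition}
\begin{proof}
Reject if $E$ is not admissible. Otherwise (1) and (2) are equivalent by Fact~\ref{fact:reduct}. For each bipartite SCC of $SF$, form the two labellings of $SF^E$ that label the remaining arguments of one side $\lin$ and those of the other side $\lout$. Trim them, and reject if some result is non-empty.

Suppose we have not rejected and (2) holds. Lemma~\ref{lem:decomp} with $P=\emptyset$ gives a non-empty admissible labelling $K$ of $SF^E$ such that $G[K]$ is a core of $SF^E$, and hence of $SF$. Assume it lies in a bipartite SCC. The graph $G[K]$ is connected, and along each of its arcs both the side and the label change. So $K$ is contained in one of the two labellings above and survives trimming, a contradiction. Thus (3) holds. Clearly (3) implies (2).
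\end{proof}

\section{Small Cores}\label{sec:small}

Suppose the critical cores have at most $k$ arguments. By Proposition~\ref{prop:reduce} we have to detect an admissible labelling $K$ with at most $k$ labels, somewhere in a possibly large SCC. It is not necessary to locate $K$. A random labelling of all arguments contains $K$ with probability at least $2^{-k}$, and then trimming leaves something non-empty. This is an instance of random separation \citep{CCC06}.

To get below $2^k$ we adapt two ideas from satisfiability algorithms. Like \citet{PPZ97}, we postpone some decisions until they are forced. Like \citet{Schuler05}, we treat long constraints separately. The following lemma supplies the set $B$ of postponed arguments.

\begin{lemma}\label{lem:postpone}
Given $A$ and integers $0\le w\le n$ and $d\ge1$, one can compute an integer $g$ with $\max\{0,\frac{w}{160d}-1\}\le g\le \frac w2$ and, in time $2^g\poly(n)$, a family $\mathcal B_w$ of subsets of $A$ with the following property. Let $O\subseteq W\subseteq A$ with $|W|=w$, and for each $o\in O$ let $T'_o\subseteq W\setminus O$ have at most $d$ elements. Then some $B\in\mathcal B_w$ satisfies
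\[|B\cap W|\ge 2g\qquad\text{and}\qquad T'_o\cap B=\emptyset\ \text{ for all }o\in O\cap B.\]
\end{lemma}
\begin{proof}
If $w<160d$, take $g=0$ and $\mathcal B_w=\{\emptyset\}$. Otherwise let $M$ be the power of two with $w/8<M\le w/4$, and let $g=\lfloor M/(20d)\rfloor\ge1$. Let $\mathcal H$ be a family of $O(n^3)$ maps $A\to\{1,\dots,M\}$ such that the values of a random member at any three arguments are uniform and independent. (Evaluate the polynomials of degree at most two over the field with $2^{\lceil\log_2 n\rceil}$ elements and keep $\log_2M$ bits.) Put
\[\mathcal B_w=\{\eta^{-1}(Z)\mid \eta\in\mathcal H,\ Z\subseteq\{1,\dots,g\}\}.\]

Call $(o,t)$ a \emph{link} if $o\in O$ and $t\in T'_o$. There are at most $dw$ links, and the two ends of a link are distinct. For $\eta\in\mathcal H$ let $Z$ consist of those $i\le g$ for which no link $(o,t)$ has $\eta(o)=i$ and $\eta(t)\le g$. Then $B=\eta^{-1}(Z)$ satisfies the second condition.

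Now choose $\eta$ at random and put $p=g/M$. The expected number of $v\in W$ with $\eta(v)\le g$ is $wp$. Such a $v$ is missing from $B$ only if some link $(o,t)$ has $\eta(v)=\eta(o)\le g$ and $\eta(t)\le g$. For a fixed link this event has probability $p^2$ if $v=o$, probability $p/M\le p^2$ if $v=t$, and probability $p^2/M$ otherwise. The sum over $v\in W$ is at most $(2+w/M)p^2\le10p^2$. Since $dp\le1/20$ and $w/M\ge4$, we get
\[\mathbb E\,|B\cap W|\ \ge\ wp-10dwp^2\ \ge\ wp/2\ \ge\ 2g.\]
So some $\eta$ also meets the first condition.
\end{proof}

We can now search for small admissible labellings in an arbitrary SETAF.

\begin{proposition}\label{prop:search}
Let $SF$ and $k$ be given, and let $d=\lceil\log_2(m+2)\rceil$. In time
\[2^{\,k-k/(160d)+O(\log^2k)}\cdot\poly(|SF|)\]
we can either find a non-empty admissible labelling, or conclude that there is none with at most $k$ labels.
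\end{proposition}
\begin{proof}
We may assume $k\le n$. The algorithm runs through all integers $j,w\ge0$ with $w+j(d+1)\le k$, and takes $g$ and $\mathcal B_w$ from Lemma~\ref{lem:postpone}. For every union $J$ of $j$ tails, every $B\in\mathcal B_w$ and every $U\in\mathcal U_{w-2g}$ (where $\mathcal U_0=\{\emptyset\}$) it forms
\[Y_0=J\cup(U\setminus B),\qquad Y=Y_0\cup(B\setminus Y_0^+).\]
It then trims the labelling that is $\lin$ on $Y$ and $\lout$ on $A\setminus Y$, and returns the result if it is non-empty.

\emph{Correctness.} Let $K\neq\emptyset$ be admissible with at most $k$ labels, and let $I$ and $O$ be its $\lin$- and $\lout$-arguments. It suffices to show that some $Y$ satisfies $I\subseteq Y$ and $Y\cap O=\emptyset$, since $K$ then survives trimming.

For every $o\in O$ fix an attack $(T_o,o)$ with $T_o\subseteq I$. Start with $J=\emptyset$, and as long as some $T_o$ has more than $d$ elements outside $J$, add $T_o$ to $J$. Say this stops after $j$ rounds. Then $J\subseteq I$, and $W=(I\cup O)\setminus J$ has size $w\le k-j(d+1)$. Apply Lemma~\ref{lem:postpone} with $T'_o=T_o\setminus J$ to obtain $B$. Since $|W\setminus B|\le w-2g$, some $U\in\mathcal U_{w-2g}$ agrees with $I$ on $W\setminus B$. For these choices,
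\[J\cup(I\setminus B)\subseteq Y_0\qquad\text{and}\qquad Y_0\cap O=\emptyset.\]
Every attack on $I$ has a tail meeting $O$. Hence $Y_0^+\cap I=\emptyset$, and so $I\subseteq Y$. If $o\in O\cap B$, then $T_o\subseteq J\cup(I\setminus B)\subseteq Y_0$ and thus $o\in Y_0^+$. Hence $Y\cap O=\emptyset$.

\emph{Running time.} Put $\alpha=1-1/(160d)$. For fixed $j$ and $w$ we spend time $m^j\,2^{w-g+O(\log^2k)}\poly(|SF|)$. We have $w-g\le\alpha w+1$ and $m^j\le2^{jd}\le2^{\alpha j(d+1)}$. So this time is at most $2^{\alpha k+O(\log^2k)}\poly(|SF|)$, and there are only $O(k^2)$ pairs $(j,w)$.
\end{proof}

The saving of $k/(160d)$ is small only if the number of attacks, and with it the input, is large. Balancing the two effects gives our main result.

\begin{theorem}\label{thm:main}
For every $c\ge0$ there are an algorithm and a polynomial $\poly$ with the following property. Given a SETAF $SF$, a set $E$, and an integer $k$ such that every critical core has at most $k$ arguments, the algorithm decides whether $E$ is preferred in time
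\[O\big(2^{\,k-c\sqrt k}\cdot\poly(|SF|)\big).\]
In particular, this holds if every SCC is even-cycle-free, bipartite, or of size at most $k$, where $k\ge1$.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduce}. If it does not decide the instance, run Proposition~\ref{prop:search} on $SF^E$ and $k$. It finds a labelling iff $E$ is not preferred. For the running time let $d$ be as in that proposition and put $C=40(c+1)^2$. By the inequality of arithmetic and geometric means,
\[\frac{k}{160d}+Cd\ \ge\ (c+1)\sqrt k.\]
The reduct has at most $m$ attacks, so $2^d\le 2m+4$. Therefore
\[2^{-k/(160d)}\le 2^{-(c+1)\sqrt k}\,(2m+4)^C.\]
Finally, the term $O(\log^2k)$ is at most $\sqrt k+O(1)$.
\end{proof}

\section{Incremental Computation}\label{sec:incremental}

We turn to cores that are large but have few disjoint cycles. The labels on a core follow from the earlier labels and those on a feedback vertex set. This kind of propagation underlies the backdoor algorithms cited above and the feedback bound for Boolean networks \citep{Aracena08}, which \citet{ARS17} relate to Fact~\ref{fact:packing}. Here the feedback vertex set only has to meet the cycles of one core, and it may differ from core to core.

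In order to enumerate extensions we also have to insert a core into a labelling that contradicts it. We do so by holding a few labels fixed while the others adapt.

\begin{definition}[Exchange]
For labellings $L$ and $X$, let $L[X]$ consist of $X$ and the labels of $L$ on the arguments not labelled in $X$. Put $\Phi_X(L)=\Phi(L)[X]$, and let
\[Q_0=\trim_{\Phi_X}(L[X]),\qquad Q_{i+1}=\Phi_X(Q_i),\qquad \ex(L,X)=\trim(Q_n).\]
\end{definition}

The operator $\Phi_X$ is monotone and maps labellings to labellings. As $Q_0\subseteq\Phi_X(Q_0)$, the $Q_i$ increase and $Q_n$ is a fixed point of $\Phi_X$. The labelling $\ex(L,X)$ is admissible and computable in polynomial time.

\begin{example}
In Example~\ref{ex:running} take $L=\lab(\{c,d,e\})$ and $X=\{b^\lin\}$. The labels $c^\lin$ and $e^\lin$ lose their justification, so $Q_0=\{b^\lin,d^\lin,a^\lout\}$. Propagation adds $c^\lout$ and $e^\lout$, and we obtain $\ex(L,X)=\lab(\{b,d\})$.
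\end{example}

The point of the next lemma is that the exchange retains $P$ without being told which part of $L$ this is.

\begin{lemma}\label{lem:exchange}
Let $P$ and $P\cup K$ be admissible labellings with $P\cap K=\emptyset$. Let $X$ be the restriction of $K$ to a feedback vertex set of $G[K]$. Then $P\cup K\subseteq\ex(L,X)$ for every labelling $L\supseteq P$.
\end{lemma}
\begin{proof}
No argument is labelled in both $P$ and $X$. Hence $P\cup X\subseteq L[X]$ and $P\cup X\subseteq\Phi_X(P\cup X)$, which gives $P\cup X\subseteq Q_0\subseteq Q_n$.

Go through the vertices $a$ of the acyclic graph $G[K\setminus X]$ in topological order. Each in-neighbour of $a$ in $G[P\cup K]$ is labelled in $P\cup X$ or precedes $a$. By induction its label is in $Q_n$. By $(\ast)$ the label of $a$ in $K$ is in $\Phi(Q_n)$. As $X$ does not label $a$, it is also in $\Phi_X(Q_n)=Q_n$. Thus $P\cup K\subseteq Q_n$, and $P\cup K$ survives trimming because it is admissible.
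\end{proof}

For verification we need only the case $L=P=\emptyset$.

\begin{theorem}\label{thm:xp}
Given $SF$, a set $E$, and an integer $t$ such that every critical core has a feedback vertex set of size at most $t$, we can decide whether $E$ is preferred in time $O(n^t\cdot\poly(|SF|))$. In particular, for every fixed $\nu$, verification is polynomial on the SETAFs in which no critical core has more than $\nu$ disjoint cycles.
\end{theorem}
\begin{proof}
Apply Proposition~\ref{prop:reduce}. If it does not decide the instance, compute $\ex(\emptyset,X)$ in $SF^E$ for all labellings $X$ with at most $t$ labels. There are at most $\sum_{i\le t}\binom ni2^i=O(n^t)$ of them. By Proposition~\ref{prop:reduce} and Lemma~\ref{lem:exchange}, some result is non-empty iff $E$ is not preferred. For the second claim take $t=f(\nu)$ from Fact~\ref{fact:packing}.
\end{proof}

Next we list all preferred extensions. For general AFs this is impossible in output-polynomial time unless $\mathrm P=\mathrm{NP}$ \citep{KPW17}. We move between extensions by exchanges and show, in the manner of proximity search \citep{CU19}, that every target can be approached. The \emph{delay} is the longest time before the first output, between two outputs, or after the last one. Note that the hypotheses now concern all cores, critical or not.

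\begin{theorem}\label{thm:enum}
The preferred extensions of $SF$ can be listed without repetition, using exponential space,
\begin{enumerate}
\item with delay $2^{O(k)}\cdot\poly(|SF|)$, given $k$ such that every core has at most $k$ arguments;
\item with delay $O(n^{2t}\cdot\poly(|SF|))$, given $t$ such that every core has a feedback vertex set of size at most $t$.
\end{enumerate}
In particular, for every fixed $\nu$, the delay is polynomial if no core has more than $\nu$ disjoint cycles.
\end{theorem}
\begin{proof}
We first construct a family $\mathcal S$ of labellings with the following property: whenever $G[K]$ is a core, $\mathcal S$ contains the restriction of $K$ to some feedback vertex set of $G[K]$. In case (2) take all labellings with at most $t$ labels. In case (1) let $L_U$ be $\lin$ on $U$ and $\lout$ elsewhere, for $U\in\mathcal U_k$. Every SCC of $G[L_U]$ induces a core and so has at most $k$ vertices. Let $\mathcal S$ contain the restrictions of $L_U$ to all subsets of these SCCs. If $G[K]$ is a core, then $K\subseteq L_U$ for some $U$, and $G[K]$ lies in one SCC of $G[L_U]$. So $K$ itself is in $\mathcal S$.

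Let $Q$ be an admissible labelling that is not maximal. Lemmas~\ref{lem:decomp} and~\ref{lem:exchange} with $P=Q$ show that $\ex(Q,X)\supsetneq Q$ for some $X\in\mathcal S$. Repeating this step at most $n$ times, we extend any admissible $Q$ to a maximal admissible labelling $\grow(Q)$ in time $|\mathcal S|\cdot\poly(|SF|)$.

The \emph{successors} of a maximal admissible labelling $L$ are the labellings $\grow(\ex(L,X))$ with $X\in\mathcal S$. We claim that every maximal admissible labelling $L^*$ can be reached from $L$ by passing to successors. Put $P=\trim(L\cap L^*)$. If $L\ne L^*$, then $P\subsetneq L^*$ by maximality of $L^*$. Lemma~\ref{lem:decomp} gives a non-empty $K\subseteq L^*\setminus P$ such that $G[K]$ is a core and $P\cup K$ is admissible. By Lemma~\ref{lem:exchange} some successor $L'$ contains $P\cup K$, so $\trim(L'\cap L^*)\supsetneq P$. After at most $n$ such steps we arrive at $L^*$.

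Now run a breadth-first search from $\grow(\emptyset)$, storing all discovered labellings in a trie. Whenever a labelling leaves the queue, output its $\lin$-arguments and compute its successors. After $\mathcal S$ has been constructed, the delay is $|\mathcal S|^2\cdot\poly(|SF|)$. This gives both bounds, and the last claim follows from Fact~\ref{fact:packing}.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We now examine how far the verification results can be pushed. In all three reductions the set to be verified is empty. It is preferred iff there is no non-empty admissible set.

\subsection{The Base of the Exponential}

The Strong Exponential Time Hypothesis (SETH) states that there is no $\delta>0$ such that, for every $q$, satisfiability of $q$-CNF formulas with $v$ variables can be decided in time $(2-\delta)^v$ times a polynomial. The usual reduction spends two arguments per variable and one per clause, which is too wasteful here. We instead encode blocks of variables by sets of equal size, a device also used by \citet{Cygan16}, and we express clauses by collective attacks.

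\begin{theorem}\label{thm:seth}
Under SETH there is no $\varepsilon\in(0,1)$ such that preferred extensions of SETAFs with $n$ arguments can be verified in time $O((2-\varepsilon)^n\cdot\poly(|SF|))$. In particular, the base $2$ in Theorem~\ref{thm:main} is then optimal.
\end{theorem}
\begin{proof}
Suppose such an $\varepsilon$ exists. For an integer $b$ let $r$ be least with $\binom{2r}{r}\ge2^b$. Then $2r=b+O(\log b)$, so we can fix $b$ with $(2-\varepsilon)^{(2r+1)/b}\le2-\varepsilon/2$.

Split the $v$ variables of a $q$-CNF formula without empty clauses into $\lceil v/b\rceil$ blocks of size at most $b$. Block $i$ gets a set $A_i$ of $2r$ arguments and one further argument $z_i$. Each assignment to the block gets its own $r$-subset of $A_i$, its \emph{code}. The attacks are as follows.
\begin{itemize}
\item Each $z_i$ attacks all arguments, including itself.
\item Each code $T$ of block $i$ attacks $z_i$ and all arguments in $A_i\setminus T$.
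\item For each clause and each falsifying assignment to the blocks it meets, the union of the corresponding codes attacks one of its own members.
\end{itemize}
A clause yields at most $2^{qb}$ attacks, so the size is polynomial for fixed $q$.

The union of the codes of a satisfying assignment contains no other code, and so it is stable. Conversely, a non-empty admissible set contains no $z_i$ and attacks every $z_i$. It therefore contains a code of every block. Since it is conflict-free, these codes describe a satisfying assignment. As $n=(2r+1)\lceil v/b\rceil$, we decide satisfiability in time $(2-\varepsilon/2)^v$ times a polynomial, for every $q$. This contradicts SETH.
\end{proof}

\subsection{Cores of Bounded Treewidth}

One might hope to replace the size of the cores by their treewidth. This fails even for cores that are very close to being small.

\begin{theorem}
Verifying a preferred extension is coNP-hard on AFs in which every core falls into weakly connected components of size at most $8$ after the deletion of at most two arguments.
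\end{theorem}
\begin{proof}
Satisfiability is NP-hard for CNF formulas with at most three literals per clause and at most three occurrences per variable \citep{Tovey84}. For each occurrence $e$ of a literal, take arguments $p_e$ and $q_e$ that attack each other. Then add the following \emph{tests}. Each clause has a test, attacked by the $p_e$ of its occurrences. Each variable has a test for each pair $e,e'$ of its occurrences with opposite signs, attacked by $q_e$ and by $q_{e'}$. All tests attack a new argument $y$, which attacks a new argument $z$. Finally, $z$ attacks all arguments, including itself.

A satisfying assignment yields a stable set, consisting of $y$, the $p_e$ of the true occurrences and the $q_e$ of the false ones. Conversely, a non-empty admissible set omits $z$, contains $y$, and thus attacks all tests. So it contains some $p_e$ from each clause, and never $p_e$ and $p_{e'}$ for opposite occurrences. Hence the formula is satisfiable.

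Consider a core with at least two vertices. The only arc leaving a test leads to $y$, so all tests in the core lie on the same side. If the core has an arc between $p_e$ and $q_e$, then at most one of the two can have an arc to a test in the core. Thus, once $y$ and $z$ are deleted, all tests of a component belong to one clause or one variable. The component then contains at most two tests and at most six other arguments.
\end{proof}

\subsection{The Number of Disjoint Cycles}

Finally, we show that Theorem~\ref{thm:xp} is unlikely to have a fixed-parameter version. The reduction needs a gadget that selects one of $N$ values and has no two disjoint even cycles. Its shape follows an example of \citet[Figure~1]{GKKW24}, a cylinder in which every even cycle touches one boundary. We have to make such a cylinder carry out a computation.

A \emph{row} is a finite sequence of subsets of $\Omega=\{1,\dots,N\}$, and $\ol X=\Omega\setminus X$. We allow four \emph{moves}:
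\begin{enumerate}
\item insert between two adjacent entries their union or their intersection;
\item insert a copy of an entry directly next to it;
\item insert the complement of the first entry in front of it;
\item delete an entry.
\end{enumerate}
So in two moves we can complement the first entry, or replace any entry by its union or intersection with a neighbour.

\begin{lemma}\label{lem:rows}
For $N\ge3$, the row $(\{1\},\dots,\{N\})$ can be turned into the row $(\ol{\{1\}},\dots,\ol{\{N\}})$ by $O(N^3)$ moves, computable in polynomial time.
\end{lemma}
\begin{proof}
We first show how to \emph{reflect} a prefix $X_1\subseteq\dots\subseteq X_s$ of a row, that is, to replace it by $\ol{X_s},\dots,\ol{X_1}$ in $O(s^2)$ moves without changing the rest. Begin by complementing $X_1$. Suppose the row starts with $\ol{X_j},\dots,\ol{X_1},Y$, where $Y=X_{j+1}$. Put a copy of the first entry in front. From right to left, intersect each of the $j$ original entries before $Y$ with its right neighbour, and then delete $Y$. The row now starts with
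\[\ol{X_j},\ Y\setminus X_j,\ \dots,\ Y\setminus X_1.\]
Complement the first entry, unite it with its neighbour, and complement it again. It becomes $\ol Y$. From left to right, unite each of the next $j$ entries with its left neighbour. This gives $\ol Y,\ol{X_j},\dots,\ol{X_1}$ and completes the inductive step.

The \emph{chain} of an ordering $(\pi_1,\dots,\pi_N)$ of $\Omega$ consists of the sets $X_i=\{\pi_1,\dots,\pi_i\}$ for $1\le i<N$. Its last entry is $\ol{\{\pi_N\}}$. Suppose the row starts with this chain. Reflecting the whole chain reverses the ordering. For $1<j<N$, we can also reflect $X_1,\dots,X_{j-1}$ and then intersect each of these entries with its right neighbour, from right to left. This yields the chain of $(\pi_j,\dots,\pi_1,\pi_{j+1},\dots,\pi_N)$. Combining the two operations, we can make any element last in $O(N^2)$ moves.

Starting from $(\{1\},\dots,\{N\})$, delete the last entry and take unions from left to right to obtain a chain. For $i=N,\dots,1$, make $i$ last and insert a copy of $\ol{\{i\}}$ directly behind the chain. Finally delete the chain.
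\end{proof}

We read these moves as a Boolean circuit $\mathcal C_N$ with cycles. The initial entries are gates $u_1,\dots,u_N$. Each inserted entry is a new gate, whose inputs are the entries it was formed from. It is an OR gate for a union, an AND gate for an intersection or a copy, and a NOT gate for a complement. Let $v_1,\dots,v_N$ be the final entries. We close the circuit by making $u_i$ a NOT gate with input $v_i$.

\begin{lemma}\label{lem:selector}
For every $j\in\Omega$ there is a truth assignment, consistent with all gates of $\mathcal C_N$, in which $u_i$ is true iff $i=j$. Moreover, of any two disjoint cycles of $\mathcal C_N$, at least one contains exactly one NOT gate.
\end{lemma}
\begin{proof}
For the first claim, make a gate true iff its set contains $j$.

For the second claim, note that the circuit is acyclic without the wires $(v_i,u_i)$. Follow a path of this acyclic part from an initial to a final entry with a token, which advances at the moment the next gate of the path is inserted. The token always sits on an entry of the current row, and it only moves to an adjacent entry. So the tokens of disjoint paths keep their left-to-right order.

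A cycle splits into disjoint paths from $u_i$ to $v_{\sigma(i)}$, where $\sigma$ is a cyclic permutation of the indices involved. Since $\sigma$ preserves order, it is the identity. Thus every cycle contains exactly one $u_i$. Now take disjoint cycles through $u_i$ and $u_{i'}$ with $i<i'$. The token of the second one never sits on the first entry of the row. Hence it avoids all gates inserted by move~3, and $u_{i'}$ is its only NOT gate.
\end{proof}

We are ready for the reduction. ETH denotes the Exponential Time Hypothesis.

\begin{theorem}\label{thm:wp}
Verifying a preferred extension of an AF, given a bound $\nu$ on its number of disjoint even cycles, is co-W[P]-hard with parameter $\nu$. Under ETH it cannot be done in time $F(\nu)\cdot n^{o(\nu)}$ for any computable $F$. Both statements also hold for the parameter $t$ of Theorem~\ref{thm:xp}.
\end{theorem}
\begin{proof}
It is W[P]-complete to decide whether an acyclic circuit with $s$ inputs accepts a vector with exactly $k$ ones \citep{DF99}. This problem includes $k$-Clique. So under ETH it cannot be solved in time $F(k)\cdot S^{o(k)}$ on circuits of size $S$ \citep{CHKX06}. We may assume $k\le s$. Put $\ell=\max\{2,\lceil\log_2s\rceil\}$ and $N=2^\ell$. Let $C$ be an acyclic circuit of polynomial size that reads $k$ numbers of $\ell$ bits. It checks that they denote distinct input positions and evaluates the given circuit on the corresponding vector.

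Take $k$ copies of $\mathcal C_N$. Make bit $b$ of the $i$-th number an OR gate over those $u_j$ of copy $i$ for which bit $b$ of $j-1$ is one. We translate the whole circuit into an AF, with one argument for each gate and some auxiliary arguments.
\begin{itemize}
\item A NOT gate is attacked by its input.
\item An OR gate is attacked by one auxiliary argument, which is attacked by each input.
\item An AND gate is attacked by one auxiliary argument per input, which is attacked by that input.
\end{itemize}
The rule ``an argument is true iff none of its attackers is true'' reproduces the gates. Finally add an argument $z$ that is attacked by the output gate of $C$ and attacks all arguments, including itself. The construction takes polynomial time.

If $C$ accepts some input, Lemma~\ref{lem:selector} gives a consistent truth assignment in which the output gate is true. The true arguments form a non-empty stable set. Conversely, let $E$ be non-empty and admissible. Then $z\notin E$, and $E$ contains the output gate. Set an input bit of $C$ to one iff its argument is in $E$, and evaluate the other arguments of $C$ by the rule above, ignoring $z$. An argument in $E$ has all its attackers in $E^+$, and an argument in $E^+$ has an attacker in $E$. By induction along $C$, its arguments in $E$ are true and its arguments in $E^+$ are false. So $C$ accepts.

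A cycle that avoids $z$ lies within the translation of one copy of $\mathcal C_N$, and its length has the parity of its number of NOT gates. By Lemma~\ref{lem:selector} no copy has two disjoint even cycles, so we can take $\nu=k+1$. All cycles of a core are even. Its part within one copy therefore has a feedback vertex set of size at most $f(1)=3$, and we can take $t=3k+1$.
\end{proof}

\section{Conclusion}

We have shown that the size of the SCCs can be replaced by the size of the cores when verifying preferred extensions of SETAFs. The resulting algorithm applies to more frameworks than that of \citet{DKUW22}, and its dependence on the parameter is smaller by a superpolynomial factor. Under SETH no smaller base is possible. A fixed bound on the number of disjoint cycles per core still gives polynomial verification and polynomial delay.

Several questions remain. Our algorithms rely on a supplied bound, and we do not know whether the size of the largest core can be computed in fixed-parameter time. Under ETH the exponent in Theorem~\ref{thm:xp} has the right order in terms of $t$, but in terms of $\nu$ there is a gap between the linear lower bound and $f(\nu)$. It would also be interesting to achieve the delay of Theorem~\ref{thm:enum} in polynomial space.

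\end{document}
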